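# Private Stochastic Convex Optimization in $\ell_1$ Geometry: Exact Rates for Every Degree of Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to universal constants, the optimal excess population loss of $(\varepsilon,\delta)$-differentially private convex optimization over the $\ell_1$-ball. The result holds for every sample size $n$, dimension $d$, $\varepsilon\le1$ and $0\le\delta\le n^{-2}$, and for every concave modulus of continuity of the gradient. Asi, Feldman, Koren and Talwar obtained the rates for non-smooth and for $O(1)$-smooth losses up to logarithmic factors. Our rate has no logarithmic slack, improves polynomially on their dependence on the smoothness constant, and gives nearly dimension-free bounds for Hölder continuous gradients. One algorithm attains it for all moduli at once, and only the population loss needs to be smooth. The main tool is an exponential mechanism applied to a partially minimized objective. It releases $k$ linear statistics of a near-optimal point at a privacy cost that scales with $\sqrt k$ rather than $\sqrt d$.

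## 1 Introduction

In differentially private stochastic convex optimization (DP-SCO), an algorithm receives $n$ independent samples from a distribution $P$ and must privately find a point with small population loss $F(x)=\mathbb E_{z\sim P}f(x;z)$. We study this problem on the unit $\ell_1$-ball $\mathcal X\subset\mathbb R^d$, for convex losses that are 1-Lipschitz in $\|\cdot\|_1$. Write $\Lambda=\log(1/\delta)$, with $\Lambda=\infty$ for pure privacy.

Asi, Feldman, Koren and Talwar [AFKT21] showed that the optimal rate in this geometry depends on smoothness. For non-smooth losses their excess loss is $\sqrt{\log d/n}+\sqrt{d\Lambda\log^3d}/(n\varepsilon)$. Gopi et al. [GLLST23] later replaced $\log^3d$ by $\log d$. When every $f(\cdot;z)$ is $\beta$-smooth, [AFKT21] obtain

$$
(1+\beta)\frac{\sqrt{\log d}\,\log n}{\sqrt n}+\left(\frac{\sqrt\beta\,\Lambda\log d\,\log^2n}{n\varepsilon}\right)^{2/3},\tag{1}
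$$

for a restricted range of $\beta$ and for $\varepsilon=\widetilde O((n\beta)^{-1/4})$. Their lower bounds match up to logarithmic factors for non-smooth losses and for $\beta\approx1$. This leaves open the logarithmic factors, as well as the rates between these two classes.

We resolve both questions. A *modulus* is a concave nondecreasing function $\omega:[0,\infty)\to[0,\infty)$. We call $F$ *$\omega$-smooth* if

$$\|\nabla F(x)-\nabla F(y)\|_\infty\le\omega(\|x-y\|_1)\qquad\text{for all }x,y\in\mathcal X.$$

Ordinary smoothness is $\omega(t)=\beta t$, Hölder smoothness is $\omega(t)=\beta t^\nu$, and $\omega\equiv2$ imposes no condition. Define

$$q(k)=\min\{k,\sqrt{k\Lambda}\},\qquad c(k)=\frac{q(k)\log(ed/k)}{n\varepsilon},$$

and

$$
R(\omega)=\min\left\{1,\ \sqrt{\frac{\log(ed)}n}+\Pi(\omega)\right\},\qquad
\Pi(\omega)=\min\Big\{c(d),\ \min_{k\in[d]}\big[\omega(1/k)+c(k)\big]\Big\}.
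$$

Our two main theorems hold for all $n\ge2$, $d\ge1$, $0<\varepsilon\le1$ and $0\le\delta\le n^{-2}$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants only.

**Theorem 1 (upper bound).** *There is an $(\varepsilon,\delta)$-DP algorithm, which takes no smoothness parameter, whose output $\hat x$ satisfies*

$$\mathbb E F(\hat x)-\min_{\mathcal X}F\lesssim R(\omega)$$

*for every distribution $P$ and every modulus $\omega$ such that $F$ is $\omega$-smooth.*

**Theorem 2 (lower bound).** *For every modulus $\omega$ there is a loss, with each $f(\cdot;z)$ convex, 1-Lipschitz and $\omega$-smooth, on which every $(\varepsilon,\delta)$-DP algorithm has expected excess loss $\gtrsim R(\omega)$ for some $P$.*

For $\beta$-smooth $F$ and $\delta>0$, Theorem 1 gives

$$
\mathbb EF(\hat x)-\min_{\mathcal X}F\lesssim\sqrt{\frac{\log(ed)}n}+\frac{\log(ed)}{n\varepsilon}+\left(\frac{\sqrt{\beta\Lambda}\,\log(ed)}{n\varepsilon}\right)^{2/3}.\tag{2}
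$$

Compared with (1), the statistical term no longer contains $\beta$, the factors of $\log n$ are gone, and $\Lambda$ becomes $\sqrt\Lambda$. The restrictions on $\beta$ and $\varepsilon$ also disappear. The gain can be polynomial. For $\varepsilon=1$, $\delta=n^{-2}$, $d=n^3$ and $\beta=\sqrt n$, the earlier bounds quoted above are all trivial, while (2) is $\widetilde O(n^{-1/2})$. If $\beta$ is known, a single pass over the data achieves (2).

The table gives the order of $\Pi(\omega)$ in high dimension. It applies when the value of $k$ that balances $\omega(1/k)$ and $c(k)$ lies in $[\Lambda,\sqrt d]$ for $\delta>0$, or in $[1,\sqrt d]$ for $\delta=0$.

| $\omega(t)$ | $\delta>0$ | $\delta=0$ |
|---|---|---|
| $\beta t$ | $\beta^{1/3}\big(\frac{\sqrt\Lambda\log d}{n\varepsilon}\big)^{2/3}$ | $\big(\frac{\beta\log d}{n\varepsilon}\big)^{1/2}$ |
| $\beta t^\nu$, $0<\nu\le 1$ | $\beta^{\frac1{2\nu+1}}\big(\frac{\sqrt\Lambda\log d}{n\varepsilon}\big)^{\frac{2\nu}{2\nu+1}}$ | $\beta^{\frac1{\nu+1}}\big(\frac{\log d}{n\varepsilon}\big)^{\frac\nu{\nu+1}}$ |

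In intermediate dimensions, the cost of privacy is smaller than the minimum of a smooth rate and a non-smooth rate. Suppose $\beta$ is such that the balance occurs at $k\approx d/\log^2d\ge\Lambda$. Then $\Pi(\omega)$ is below both $c(d)$ and the last term of (2), by a factor $\gtrsim(\log d/\log\log d)^{2/3}$.

The upper bound has two main ingredients. Both work on a simplex whose vertices represent the signed coordinates and are grouped into about $k$ blocks.

**Localization by block masses.** We first release the mass that a near-optimal point puts on each block. To do so, we minimize the regularized empirical loss over all remaining degrees of freedom and apply the exponential mechanism to the resulting $k$-dimensional function. We know no useful bound on the sensitivity of this function's gradient. Instead, we show that its log-partition function is nearly concave along the line through two neighboring datasets. This yields both privacy and generalization. Refining the blocks gradually then makes the logarithm in the privacy cost $\log(ed/k)$ instead of $\log d$.

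**Frank–Wolfe with cumulative exponential weights.** Once the block masses are public, selecting a vertex costs only $\log(ed/k)$. We draw about $k$ vertices from exponential weights on the accumulated gradients and average them. The analysis removes one sample at a time and never needs an accurate gradient estimate. Variance reduction is therefore unnecessary, and smoothness does not enter the statistical error.

**Related work.** The regularized exponential mechanism is due to Gopi, Lee and Liu [GLL22] and was extended to general norms in [GLLST23]. Those mechanisms sample the whole parameter vector. Our use of the Prékopa–Leindler inequality follows the concentration arguments of Maurey [Mau91] and Bobkov and Ledoux [BL00]. Running successive phases on fresh data is modeled on iterative localization [FKT20].

Private Frank–Wolfe was introduced in [TTZ15], and stochastic versions appear in [AFKT21, BGN21]. Nearly dimension-free rates for non-smooth generalized linear losses are given in [BGM21]. Closest to our second algorithm is the work of González, Guzmán and Paquette [GGP24], who combine vertex sampling from exponential weights with anytime online-to-batch conversion [Cut19]. Their privacy term for smooth DP-SCO has exponent $2/5$, or $1/2$ under second-order smoothness.

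To adapt to $\omega$ we use the random stopping method of Liu and Talwar [LT19]. The lower bound combines the beta prior that Steinke and Ullman used for top-$k$ selection [SU17], their group privacy argument [SU16], and the padding and resampling reductions of [BST14, BFTT19]. For non-smooth losses, a lower bound of order $\sqrt{d\Lambda}/(n\varepsilon)$ was already known [LLL21].

## 2 Preliminaries

### 2.1 Stochastic Convex Optimization

Fix measurable subgradients with $\|\nabla f(x;z)\|_\infty\le1$, and set $\nabla F(x)=\mathbb E\nabla f(x;z)$. The empirical loss on a dataset $S$ is $\hat F_S$. For radius $D$ and Lipschitz constant $L$, apply our results to $f(Dx;z)/(LD)$ with the modulus $\omega(Dt)/L$.

Concavity gives $\omega(at)\le a\,\omega(t)$ for $a\ge1$. The ratio $q(k)/\sqrt k$ is nondecreasing and at least 1, while $q(k)/k$ and $c(k)/k$ are nonincreasing. Since $\log(ed)\le(1+\log k)\log(ed/k)$, we have

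$$c(1)/2\le c(k)\le k\,c(1)\qquad(k\in[d]).\tag{3}$$

**Reduction to the simplex.** Choose $m=2^M$ with $2d\le m<4d$, and let $\Delta$ be the probability simplex in $\mathbb R^m$. Let $C$ be a $d\times m$ matrix whose columns list all the vectors $\pm e_i$, with repetitions allowed. Then $C\Delta=\mathcal X$, and replacing $f(x;z)$ by $f(Cp;z)$ preserves all our assumptions. Sections 3 and 4 work on $\Delta$ and keep the names $f$ and $F$. For compact $K\subseteq\Delta$, write $\operatorname{opt}(K)=\min_KF$.

**Cells.** For $0\le h\le M$, divide $[m]$ into consecutive blocks of size $2^h$, and let $A_hp$ be the vector of block masses of $p$. A *cell of height $h$* is a nonempty set $\{p\in\Delta:A_hp=b\}$. The only cell of height $M$ is $\Delta$, and cells of height 0 are points.

The function $\phi(p)=\sum_ip_i\log p_i$ is 1-strongly convex on $\Delta$ in $\|\cdot\|_1$, by Pinsker's inequality. By the chain rule for entropy, it varies by at most $h$ on a cell of height $h$.

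**The Prékopa–Leindler inequality** [Pré73]. Let $a\in(0,1)$. If nonnegative measurable functions on a Euclidean space satisfy $g((1-a)b_0+ab_1)\ge g_0(b_0)^{1-a}g_1(b_1)^a$ for all $b_0,b_1$, then $\int g\ge(\int g_0)^{1-a}(\int g_1)^a$.

### 2.2 Differential Privacy

Two distributions $Q,Q'$ are $(\varepsilon,\delta)$-*indistinguishable* if $Q(E)\le e^\varepsilon Q'(E)+\delta$ for all events $E$, and the same holds with their roles exchanged. An algorithm is $(\varepsilon,\delta)$-DP if this holds for its output laws on any two datasets that differ in one sample. It is $\rho$-zCDP if the Rényi divergence of order $\alpha$ between these laws is at most $\rho\alpha$ for all $\alpha>1$.

We use the following standard facts [DR14, BS16].

1. An $\varepsilon$-DP algorithm is $\varepsilon^2/2$-zCDP. Both parameters add under adaptive composition.
2. A $\rho$-zCDP algorithm is $(\rho+2\sqrt{\rho\Lambda},\delta)$-DP for $\delta>0$. Thus $\rho_*=\varepsilon^2/(9\Lambda)$ suffices for $(\varepsilon,\delta)$-DP when $\varepsilon\le1\le\Lambda$.
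3. An adaptive sequence of $(\varepsilon,\delta)$-DP algorithms on disjoint parts of the data is $(\varepsilon,\delta)$-DP.
4. On datasets that differ in at most $g$ samples, the outputs of an $(\varepsilon,\delta)$-DP algorithm are $(g\varepsilon,\,ge^{g\varepsilon}\delta)$-indistinguishable.

Sections 3 and 4 assume only that $\varepsilon\le1\le\Lambda$.

## 3 Algorithms for Localization

This section finds a cell that contains a near-optimal point. It does not use smoothness.

### 3.1 Releasing Linear Statistics

> **Algorithm 1: Exponential mechanism after partial minimization**
>
> **Input:** a dataset $S$ of size $N$, a compact convex $K\subseteq\Delta$, a linear map $A$, and $\sigma,\lambda>0$.
>
> 1. For $b\in A(K)$, let $G(b)=\min\{\hat F_S(p)+\sigma\phi(p):p\in K,\ Ap=b\}$.
> 2. Return $b\in A(K)$ drawn with density proportional to $e^{-\lambda G(b)}$.

Densities are with respect to Lebesgue measure on the affine hull of $A(K)$. If $A(K)$ is a single point, the algorithm returns it and there is nothing to prove.

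**Theorem 3.** *Suppose $\phi$ varies by at most $H\ge1$ on $K$, and $A$ has rank at most $k$. For suitable $\sigma$ and $\lambda$, Algorithm 1 is $(\varepsilon,\delta)$-DP and*

$$\mathbb E\operatorname{opt}(K\cap A^{-1}b)-\operatorname{opt}(K)\lesssim\sqrt{\frac HN}+\frac{\min\{k,\sqrt{kH\Lambda}\}}{N\varepsilon}.$$

We prove three lemmas first. Let $S'$ be obtained from $S$ by replacing $z$ with $z'$. For every real $t$, define

$$u(p)=\frac{f(p;z')-f(p;z)}N,\qquad\Phi_t=\hat F_S+\sigma\phi+tu,$$

$$G_t(b)=\min_{p\in K,\,Ap=b}\Phi_t(p),\qquad L_t=\log\int_{A(K)}e^{-\lambda G_t}.$$

Each $G_t$ is bounded and lower semicontinuous. The output densities on $S$ and $S'$ are $\pi_t=e^{-\lambda G_t-L_t}$ for $t=0$ and $t=1$. Set $\rho=2\lambda/(\sigma N^2)$.

The function $\Phi_t$ need not be convex for $t\notin[0,1]$. The next lemma needs convexity only at the middle point.

**Lemma 4.** *If $t_0,t_1\in\mathbb R$, $a\in(0,1)$, and $t=(1-a)t_0+at_1\in[0,1]$, then*

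$$L_t\ge(1-a)L_{t_0}+aL_{t_1}-\rho\,a(1-a)(t_1-t_0)^2.$$

*Proof.* Take $b_0,b_1\in A(K)$. Let $p_i$ attain $G_{t_i}(b_i)$, and put $r=\|p_0-p_1\|_1$. The function $\Phi_t=(1-t)\hat F_S+t\hat F_{S'}+\sigma\phi$ is $\sigma$-strongly convex, so

$$
\begin{aligned}
G_t((1-a)b_0+ab_1)&\le(1-a)\Phi_t(p_0)+a\Phi_t(p_1)-a(1-a)\sigma r^2/2\\
&=(1-a)G_{t_0}(b_0)+aG_{t_1}(b_1)\\
&\qquad+a(1-a)\big[(t_1-t_0)(u(p_0)-u(p_1))-\sigma r^2/2\big].
\end{aligned}
$$

Since $u$ is $2/N$-Lipschitz, the bracket is at most

$$\frac{2|t_1-t_0|r}N-\frac{\sigma r^2}2\le\frac{2(t_1-t_0)^2}{\sigma N^2}.$$

Multiply by $-\lambda$ and exponentiate. The claim follows from Prékopa–Leindler, with all functions extended by zero outside $A(K)$. ∎

**Lemma 5.** *Algorithm 1 is both $\rho$-zCDP and $(4\lambda/N)$-DP.*

*Proof.* As a minimum of affine functions of $t$, $G_t(b)$ is concave in $t$. Hence $\alpha G_1-(\alpha-1)G_0\ge G_\alpha$ for $\alpha>1$. Therefore

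$$\log\int\pi_1^\alpha\pi_0^{1-\alpha}\le L_\alpha+(\alpha-1)L_0-\alpha L_1\le\rho\,\alpha(\alpha-1),$$

where the last step is Lemma 4 with $t_0=0$, $t_1=\alpha$ and $a=1/\alpha$. This proves the first claim.

For the second, $G_1-G_0$ takes values in $[\min_Ku,\max_Ku]$, an interval of length at most $4/N$. Thus $|\log(\pi_1/\pi_0)|\le4\lambda/N$. ∎

Let $\hat p$ be the unique point attaining $G(b)$ for the returned $b$. This point is used only in the analysis and is not released.

**Lemma 6.** *If $S\sim P^N$, then $\mathbb E[F(\hat p)-\hat F_S(\hat p)]\le4/(\sigma N)$.*

*Proof.* First fix $S$ and $S'$. For $t\in\{0,1\}$, let $p_t(b)$ attain $G_t(b)$, and let $\bar u_t=\mathbb E_{b\sim\pi_t}u(p_t(b))$. For any $s$ we have $G_s(b)\le G_t(b)+(s-t)u(p_t(b))$. Jensen's inequality then gives

$$L_s-L_t\ge-\lambda(s-t)\bar u_t.$$

Adding the cases $(s,t)=(-1,0)$ and $(s,t)=(2,1)$ yields

$$\lambda(\bar u_0-\bar u_1)\le(L_{-1}-2L_0+L_1)+(L_0-2L_1+L_2)\le4\rho,$$

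by Lemma 4 at $t=0$ and at $t=1$.

Now let $z$ be the $j$th sample of $S\sim P^N$, and let $z'\sim P$ be independent. Exchanging $z$ and $z'$ shows that $\mathbb E\bar u_1=-\mathbb E\bar u_0$. Hence

$$\mathbb E[F(\hat p)-f(\hat p;z)]=N\,\mathbb E\bar u_0\le\frac{2\rho N}\lambda=\frac4{\sigma N}.$$

Average over $j$. ∎

*Proof of Theorem 3.* The function $G$ is convex, so the standard bound for Gibbs measures [KV06, dKL18] gives $\mathbb E[G(b)\mid S]\le\min G+k/\lambda$. To see this, normalize $\min G=0$ and put $Z(\lambda)=\int e^{-\lambda G}$. For $\lambda'\ge\lambda$, contracting the domain toward a minimizer by the factor $\lambda/\lambda'$ shows that $Z(\lambda')\ge(\lambda/\lambda')^kZ(\lambda)$. Now differentiate at $\lambda'=\lambda$.

Let $p^\star$ minimize $F$ on $K$. We have $G(b)=\hat F_S(\hat p)+\sigma\phi(\hat p)$ and $\min G\le\hat F_S(p^\star)+\sigma\phi(p^\star)$. Since $\hat p\in K\cap A^{-1}b$, Lemma 6 gives

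$$\mathbb E\operatorname{opt}(K\cap A^{-1}b)-\operatorname{opt}(K)\le\sigma H+\frac4{\sigma N}+\frac k\lambda.$$

By Lemma 5, each of the following choices is $(\varepsilon,\delta)$-DP.

- Taking $\lambda=N\varepsilon/4$ and $\sigma=(HN)^{-1/2}$ gives error $\lesssim\sqrt{H/N}+k/(N\varepsilon)$.
- If $\delta>0$, taking $\lambda=\sigma N^2\rho_*/2$ and $\sigma=(HN)^{-1/2}+\sqrt{k\Lambda/H}/(N\varepsilon)$ gives error $\lesssim\sqrt{H/N}+\sqrt{kH\Lambda}/(N\varepsilon)$.

Use the better one. ∎

### 3.2 Refining the Blocks

Applying Theorem 3 once, with $K=\Delta$, would cost a factor $\sqrt M$ in the privacy term. We avoid this by halving the height in each phase. The early phases have large entropy range but few blocks. The late phases have many blocks but small entropy range.

> **Algorithm 2: Coarse-to-fine localization**
>
> **Input:** $n$ samples and a target height $h\in\{0,\dots,M\}$.
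>
> 1. Set $K_0=\Delta$ and $h_0=M$.
> 2. For $j=1,2,\dots$, as long as $h_{j-1}>h$:
>    - Set $h_j=\max\{h,\lfloor h_{j-1}/2\rfloor\}$ and $i_j=h_j-h$.
>    - Set $w_j=\big(2^{-j/2}+(1+i_j)^{-2}\big)/10$.
>    - Run Algorithm 1 as in Theorem 3 on $\lfloor w_jn\rfloor$ fresh samples, with $K=K_{j-1}$, $A=A_{h_j}$ and $H=h_{j-1}$, obtaining $b_j$. If $w_jn<1$, take any fixed $b_j\in A_{h_j}(K_{j-1})$ instead.
>    - Set $K_j=K_{j-1}\cap A_{h_j}^{-1}b_j$.
> 3. Return the last set constructed.

**Theorem 7.** *Let $k=m2^{-h}$. Algorithm 2 is $(\varepsilon,\delta)$-DP, uses at most $n/2$ samples, and returns a cell $K$ of height $h$ with*

$$\mathbb E\operatorname{opt}(K)-\operatorname{opt}(\Delta)\lesssim\sqrt{\frac Mn}+\frac{q(k)\sqrt{h+1}}{n\varepsilon}.$$

*Proof.* The $i_j$ are distinct nonnegative integers, so $\sum_jw_j<1/2$. Privacy follows because the phases use disjoint data. The block partitions are nested, so $K_j$ is a cell of height $h_j$.

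By Theorem 3, phase $j$ increases the expected optimum by

$$\lesssim\sqrt{\frac{h_{j-1}}{w_jn}}+\frac{q(k2^{-i_j})\sqrt{h_{j-1}}}{w_jn\varepsilon}.$$

This also holds when $w_jn<1$, since the increase is never more than 2.

For the first terms, use $h_{j-1}\le M2^{1-j}$ and $w_j\gtrsim2^{-j/2}$. Their sum is $\lesssim\sqrt{M/n}\sum_j2^{-j/4}$.

For the second terms, use

$$q(k2^{-i_j})\le2^{-i_j/2}q(k),\qquad h_{j-1}\le2h_j+1\le2(h+1)(1+i_j),\qquad w_j\gtrsim(1+i_j)^{-2}.$$

Their sum is $\lesssim\frac{q(k)\sqrt{h+1}}{n\varepsilon}\sum_{i\ge0}2^{-i/2}(1+i)^{5/2}$. Both series converge. ∎

## 4 A Single-Pass Algorithm for Smooth Functions

We now compete with the best point of a given cell $K=\{p\in\Delta:A_hp=b\}$, where $h\ge1$. For $y\in\mathbb R^m$, let $p(y)$ minimize $\langle y,p\rangle+\phi(p)$ over $K$. For a coordinate $i$ in block $B$, it is given by

$$p(y)_i=b_B\,\frac{e^{-y_i}}{\sum_{i'\in B}e^{-y_{i'}}}.$$

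Strong convexity of $\phi$ and this formula give, respectively,

$$\|p(y)-p(y')\|_1\le\|y-y'\|_\infty,\qquad p(y)_i\le e^{2\|y-y'\|_\infty}p(y')_i.\tag{4}$$

> **Algorithm 3: Frank–Wolfe with cumulative exponential weights**
>
> **Input:** $N$ samples, a cell $K$ of height $h\ge1$, and an integer $k\ge1$.
>
> 1. Set $T=\min\{k,N\}$, $s=\lfloor N/T\rfloor$ and $J=\lceil k/T\rceil$.
> 2. Set $\theta=\min\{\sqrt{h/N},\ \varepsilon/(9q(TJ))\}$, $\eta=\theta s/T$, $y_0=0$ and $x_0=p(0)$.
> 3. For $t=1,\dots,T$:
>    - Let $g_t$ be the average of $\nabla f(x_{t-1};z)$ over $s$ fresh samples.
>    - Set $y_t=y_{t-1}+\eta t\,g_t$ and $p_t=p(y_t)$.
>    - Draw $J$ vertices of $\Delta$ independently from $p_t$, and let $v_t$ be their average.
>    - Set $x_t=(1-\gamma_t)x_{t-1}+\gamma_tv_t$, where $\gamma_t=2/(t+1)$.
> 4. Return $x_T$.

The iterates lie in $\Delta$ but may leave $K$. The parameters satisfy $k\le TJ\le2k$ and $sT\ge N/2$. Moreover, either $J=1$, or $T=N$ and $s=1$.

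**Theorem 8.** *Algorithm 3 is $(\varepsilon,\delta)$-DP and queries at most one subgradient per sample. If $F$ is $\omega$-smooth, then*

$$\mathbb EF(x_T)-\operatorname{opt}(K)\lesssim\omega(1/k)+\sqrt{\frac hN}+\frac{q(k)h}{N\varepsilon}.$$

We start with privacy and then bound the linearized loss.

**Lemma 9.** *Algorithm 3 is $(\varepsilon,\delta)$-DP.*

*Proof.* Condition on the vertices drawn so far. This fixes all the query points so far. Changing one sample then changes $y_t$ by at most $2\eta T/s=2\theta$ in $\|\cdot\|_\infty$. By (4), each of the $TJ$ draws is $4\theta$-DP.

If $q(TJ)=TJ$, basic composition gives $4\theta TJ\le\varepsilon$. Otherwise the draws together are $8\theta^2TJ$-zCDP, and $8\theta^2TJ\le\rho_*$. The output is a function of the draws. ∎

Let $p^\star$ minimize $F$ on $K$, and write

$$\nabla_t=\nabla F(x_{t-1}),\qquad a_t=\langle\nabla_t,p_t-p^\star\rangle,\qquad W_t=t(t+1)/2.$$

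**Lemma 10.** *We have $\sum_{t=1}^Tt\,\mathbb Ea_t\le\big(4h/(\theta N)+2\theta\big)W_T$.*

*Proof.* We begin with the be-the-leader argument [KV05]. Let $V_t=\min_{p\in K}[\langle y_t,p\rangle+\phi(p)]$. Then $V_t-V_{t-1}\ge\eta t\langle g_t,p_t\rangle$ and $V_T-V_0\le\langle y_T,p^\star\rangle+h$. Consequently,

$$\sum_tt\langle g_t,p_t-p^\star\rangle\le\frac h\eta\le\frac{4hW_T}{\theta N}.$$

It remains to replace $g_t$ by $\nabla_t$. For a sample $z$ in batch $t$, put

$$\xi=\nabla_t-\nabla f(x_{t-1};z),\qquad p'=p\big(y_t-(\eta t/s)\nabla f(x_{t-1};z)\big).$$

The sample $z$ is independent of $(x_{t-1},p')$, so $\mathbb E\langle\xi,p'-p^\star\rangle=0$. Also $\|\xi\|_\infty\le2$, and $\|p_t-p'\|_1\le\theta$ by (4). Thus $\mathbb E\langle\xi,p_t-p^\star\rangle\le2\theta$. Averaging over the batch gives $\mathbb E\langle\nabla_t-g_t,p_t-p^\star\rangle\le2\theta$. ∎

*Proof of Theorem 8.* Put $E_t=F(x_t)-F(p^\star)$. We have $W_tx_t-W_{t-1}x_{t-1}=tv_t$. As in [Cut19], convexity gives

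$$
\begin{aligned}
W_tE_t-W_{t-1}E_{t-1}&=tE_t+W_{t-1}\big(F(x_t)-F(x_{t-1})\big)\\
&\le\big\langle\nabla_{t+1},\,t(x_t-p^\star)+W_{t-1}(x_t-x_{t-1})\big\rangle\\
&=t\langle\nabla_{t+1},v_t-p^\star\rangle.
\end{aligned}\tag{5}
$$

We claim that

$$W_T\,\mathbb EE_T\le\sum_tt\,\mathbb Ea_t+\sum_t2t\,\omega(2\gamma_t/J)+(\theta+8/N)W_T.\tag{6}$$

*Case $J=1$.* Since $\|x_t-x_{t-1}\|_1\le2\gamma_t$,

$$\langle\nabla_{t+1},v_t-p^\star\rangle\le\langle\nabla_t,v_t-p^\star\rangle+2\omega(2\gamma_t).$$

The first term on the right has expectation $\mathbb Ea_t$. Summing (5) proves (6).

*Case $T=N$ and $s=1$.* Let $e$ be one of the vertices drawn in round $t$. Replacing it by an independent copy changes $x_t$ to a point $x_t'$ with $\|x_t-x_t'\|_1\le2\gamma_t/J$. Conditional independence gives $\mathbb E\langle\nabla F(x_t'),e-p_t\rangle=0$. Applying smoothness and averaging over the $J$ draws, we get

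$$\mathbb E\langle\nabla_{t+1},v_t-p_t\rangle\le2\omega(2\gamma_t/J).$$

Because $s=1$, (4) gives $\|p_{t+1}-p_t\|_1\le\theta$ for $t<T$. All the inner products below have absolute value at most 2, so

$$
\sum_{t=1}^Tt\langle\nabla_{t+1},p_t-p^\star\rangle\le\sum_{t=1}^{T-1}t(a_{t+1}+\theta)+2T\le\sum_{t=1}^Tta_t+\theta W_T+4T.
$$

Since $4T\le8W_T/N$, this proves (6) in the second case.

Finally, concavity gives $\omega(2\gamma_t/J)\le\frac{4T}{t+1}\omega(1/k)$. The middle sum in (6) is therefore at most $16W_T\,\omega(1/k)$. With Lemma 10,

$$\mathbb EE_T\le16\,\omega(1/k)+\frac{4h}{\theta N}+3\theta+\frac8N.$$

Substitute the value of $\theta$ and use $q(TJ)\le2q(k)$. ∎

Taking $K=\Delta$, $N=n$ and $k=\lceil(\beta n\varepsilon/(\sqrt\Lambda\log(ed)))^{2/3}\rceil$ gives (2) in a single pass. Combining the algorithms gives the sharper logarithm.

**Corollary 11.** *There are $(\varepsilon,\delta)$-DP algorithms $\mathcal A_1,\dots,\mathcal A_d$ and $\mathcal A_\infty$, none depending on $\omega$, with the following expected excess losses when $F$ is $\omega$-smooth:*

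$$
\mathcal A_k:\ \lesssim\sqrt{\frac{\log(ed)}n}+\omega(1/k)+c(k),\qquad
\mathcal A_\infty:\ \lesssim\sqrt{\frac{\log(ed)}n}+c(d).
$$

*Proof.* For $\mathcal A_k$, take $h=\lceil\log_2(m/k)\rceil$. Then $1\le h\le M$, $h\lesssim\log(ed/k)$ and $m2^{-h}\le k$. Run Algorithm 2, and then run Algorithm 3 on the resulting cell with the remaining samples. Add the bounds of Theorems 7 and 8.

For $\mathcal A_\infty$, run Algorithm 2 with $h=0$. It returns a single point, and $q(m)\le4q(d)$. ∎

Algorithm 1 samples exactly from a log-concave density defined by a convex program, and we make no claim about its running time. It can be skipped when $k\le\sqrt d$, because Algorithm 3 with $K=\Delta$ then already matches the bound for $\mathcal A_k$.

## 5 Implications for Unknown Smoothness

Theorem 1 requires choosing among the algorithms of Corollary 11 at only a constant-factor loss. Dividing the privacy budget among them would lose more, so we use random stopping [LT19].

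*Proof of Theorem 1.* The excess loss is always at most 2, so we may assume $n\ge4$. Since $c(k)>1$ for $k>n^2$, it suffices to compete with $\mathcal A_\infty$ and with $\mathcal A_k$ for $k\le\kappa:=\min\{d,n^2\}$.

**The algorithm.** Take four disjoint parts of the data, each of size $N=\lfloor n/4\rfloor$. The *score* of $x\in\mathcal X$ on a part is the average of $f(x;z)-f(0;z)$ over that part, plus fresh Laplace noise of scale $6/(N\varepsilon)$. One score is $\varepsilon/3$-DP.

Set $\tau=1/(2\kappa^2)$ and $\delta'=\tau\delta/4$. A *trial* picks $k$ uniformly from $[\kappa]$, runs $\mathcal A_k$ on part 1 with privacy $(\varepsilon/3,\delta')$, and scores the result on part 2. The algorithm has three steps.

1. Repeat trials, stopping with probability $\tau$ after each. Let $x^{(1)}$ be the point with the lowest score.
2. Run $\mathcal A_\infty$ on part 3 to obtain $x^{(2)}$.
3. Return whichever of $x^{(1)}$ and $x^{(2)}$ has the lower score on part 4.

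For $\delta>0$ we have $\kappa\le1/\delta$, so $\log(1/\delta')\lesssim\Lambda$. The bounds of Corollary 11 therefore change only by constants.

**Privacy.** Let $Q$ and $Q'$ be the laws of a trial on neighboring datasets. They are $(\varepsilon/3,\delta')$-indistinguishable. By [KOV15], they can be written as

$$Q=(1-\delta')\tilde Q+\delta'E,\qquad Q'=(1-\delta')\tilde Q'+\delta'E',$$

where $E,E'$ are distributions and $\tilde Q,\tilde Q'$ are $(\varepsilon/3,0)$-indistinguishable.

Scores have no atoms. If trials are drawn from $\tilde Q$, summing over the geometric number of trials shows that the winner has density

$$\frac{\tau}{\big(\tau+(1-\tau)\tilde Q(\text{score}<r)\big)^2}$$

relative to $\tilde Q$, at an outcome with score $r$. Hence the winners under $\tilde Q$ and $\tilde Q'$ are $(\varepsilon,0)$-indistinguishable.

Passing back to $Q$ and $Q'$ changes each winner's law by at most $\delta'/\tau=\delta/4$ in total variation. Since $1+e^\varepsilon<4$, step 1 is $(\varepsilon,\delta)$-DP. The other steps are private and use disjoint data.

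**Utility.** Write $\mathcal E(x)=F(x)-\min_{\mathcal X}F$ and $r_0=\sqrt{\log(ed)/n}+c(1)$. The trial points and their number are independent of part 2, and their expected number is at most $2d^2$. The maximal inequalities for bounded averages and for Laplace variables, followed by Jensen's inequality, give

$$\mathbb E\max_{\text{trials}}\big|\text{score}(x)-(F(x)-F(0))\big|\lesssim r_0.$$

For the same reason, step 3 loses $O(r_0)$ relative to the better of its two points.

Fix $k\le\kappa$, and let $\bar{\mathcal E}$ be the expected excess loss of $\mathcal A_k$ conditional on part 1. Call a trial *good* if its point has excess loss at most $2\bar{\mathcal E}$. Given part 1, each trial is good independently with probability at least $1/(2\kappa)$, by Markov's inequality. The probability of stopping with no good trial is thus at most $2\kappa\tau=1/\kappa$. This event is independent of $x^{(2)}$, so

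$$\mathbb E\min\{\mathcal E(x^{(1)}),\mathcal E(x^{(2)})\}\le2\,\mathbb E\bar{\mathcal E}+O(r_0)+\frac{\mathbb E\,\mathcal E(x^{(2)})}\kappa.$$

The last term is $O(r_0)$. This follows from $c(d)\le d\,c(1)$ if $\kappa=d$, and from $\mathcal E\le2$ if $\kappa=n^2$. The left side is also at most $\mathbb E\,\mathcal E(x^{(2)})$. Corollary 11 and (3) now give the theorem. ∎

## 6 Lower Bounds

We prove a lower bound for each value of $k$ and one for the statistical term, and then combine them.

### 6.1 The Cost of Privacy

**Theorem 12.** *Let $k\in[d]$, $\delta\le n^{-2}$, $c_0=10^{-4}$ and $\gamma=c_0\min\{1,c(k)\}$. There is a convex 1-Lipschitz loss on which every $(\varepsilon,\delta)$-DP algorithm has expected excess loss at least $\gamma/16$ for some $P$. Each $f(\cdot;z)$ is $\omega$-smooth whenever $k=1$ or $\omega(1/k)\ge\gamma$.*

The following lemma converts group privacy into a bound on correlation.

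**Lemma 13.** *Let $U,U'\in[-2,2]$ be $(\varepsilon',\delta')$-indistinguishable random variables. If $\mathbb Ee^{tU'}\le e^{t^2/k}$ for all $t>0$, then $\mathbb EU\le2\sqrt{\varepsilon'/k}+4\delta'$.*

*Proof.* Let $\pi,\pi'$ be their densities with respect to a common measure. The function $\min\{\pi,e^{\varepsilon'}\pi'\}$ has mass at least $1-\delta'$. Increase it to a probability density $\tilde\pi\le e^{\varepsilon'}\pi'$. Then $\tilde\pi$ is within $\delta'$ of $\pi$ in total variation, so their means differ by at most $4\delta'$. By Jensen's inequality, the mean of $\tilde\pi$ is at most $(\varepsilon'+t^2/k)/t$. Optimize over $t$. ∎

*Proof of Theorem 12.*

**The loss.** Let $\psi$ be the even convex function with $\psi(0)=0$ and $\psi'(t)=\gamma\min\{1,(kt-1)_+\}$ for $t\ge0$. For $z\in\{-1,1\}^d\cup\{0\}$, set

$$f(x;z)=\frac12\Big(\sum_i\psi(x_i)-\langle z,x\rangle\Big).$$

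This loss is convex and 1-Lipschitz, and

$$\|\nabla f(x;z)-\nabla f(x';z)\|_\infty\le\gamma\min\{1,k\|x-x'\|_1\}.$$

If $\omega(1/k)\ge\gamma$, the right side is at most $\omega(\|x-x'\|_1)$, by concavity and monotonicity of $\omega$. If $k=1$, the loss is linear on $\mathcal X$.

**The distribution.** Define

$$B=\max\{1,\lfloor\log_4\lfloor d/k\rfloor\rfloor\},\qquad r=\min\{k,\Lambda\},\qquad a=\lceil\sqrt{k/r}\,\rceil,\qquad N=2Ba.$$

Then $\log(ed/k)\le4B$ and $q(k)=\sqrt{kr}$.

Draw $\mu\in[-1,1]^d$ with independent coordinates $(1+\mu_i)/2\sim\operatorname{Beta}(B,B)$. Given $\mu$, draw independent sign vectors $\zeta_1,\dots,\zeta_N$ with independent coordinates and mean $\mu$. Let $\bar\zeta$ be their average. The distribution $P$ returns each $\zeta_j$ with probability $\gamma/N$, and returns 0 otherwise. Its population loss satisfies

$$2F(x)=\sum_i\psi(x_i)-\gamma\langle\bar\zeta,x\rangle.$$

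It suffices to bound the excess loss on average over this random $P$.

**Accuracy requires correlation.** The variable $\mu_i$ is distributed as the median of $2B-1$ independent uniform points of $[-1,1]$. If the first $B$ of them are all at least $1/2$, or all at most $-1/2$, then $|\mu_i|\ge1/2$. So $\Pr(|\mu_i|\ge1/2)\ge2\cdot4^{-B}$.

Take $k$ disjoint groups of $\lfloor d/k\rfloor$ coordinates. Each group contains a coordinate with $|\mu_i|\ge1/2$ with probability at least $1/2$. This is immediate if $B=1$, and otherwise holds because the group has at least $4^B$ elements.

Let $x^\mu$ put the value $\operatorname{sign}(\mu_i)/k$ on a coordinate of largest $|\mu_i|$ in each group, and zero elsewhere. Then $\psi$ vanishes on all coordinates of $x^\mu$, and

$$\mathbb E\langle\bar\zeta,x^\mu\rangle=\mathbb E\langle\mu,x^\mu\rangle\ge1/4.$$

Let $y$ be the algorithm's output $\hat x$ with each coordinate clipped to $[-2/k,2/k]$. Outside this interval $|\psi'|=\gamma$, so clipping cannot increase $F$. Hence

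$$\mathbb E\big[F(\hat x)-\min_{\mathcal X}F\big]\ge\frac\gamma2\Big(\frac14-\mathbb E\langle\bar\zeta,y\rangle\Big).\tag{7}$$

Note that $\|y\|_1\le1$ and $\|y\|_2^2\le2/k$.

**Privacy limits correlation.** Conjugacy of the beta prior gives

$$\mathbb E[\mu\mid\zeta_1,\dots,\zeta_N]=\frac N{N+2B}\,\bar\zeta=\frac a{a+1}\,\bar\zeta.$$

Given the $\zeta_j$, the output is independent of $\mu$. Therefore

$$\mathbb E\langle\bar\zeta,y\rangle=\frac{a+1}N\sum_{j=1}^N\mathbb E\langle\zeta_j-\mu,y\rangle.\tag{8}$$

Generate the dataset by drawing $n$ indices, independently of $\mu$ and the $\zeta_j$. Fix $j$, and let $g\sim\operatorname{Bin}(n,\gamma/N)$ count the occurrences of index $j$. Let $y'$ be the clipped output when these samples are all replaced by one fresh sign vector drawn from the same product distribution.

Given $g$, the variables $U=\langle\zeta_j-\mu,y\rangle$ and $U'=\langle\zeta_j-\mu,y'\rangle$ are $(g\varepsilon,\,ge^{g\varepsilon}\delta)$-indistinguishable, by group privacy. Given $g$ and $\mu$, the vector $\zeta_j$ is independent of $y'$. Hoeffding's lemma thus gives $\mathbb E[e^{tU'}\mid g]\le e^{t^2/k}$. By Lemma 13 and Jensen's inequality,

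$$\mathbb EU\le2\sqrt{\varepsilon\,\mathbb Eg/k}+4\delta\,\mathbb E[ge^{g\varepsilon}].\tag{9}$$

The choice of $\gamma$ gives

$$\varepsilon\,\mathbb Eg=\frac{\gamma n\varepsilon}N\le\frac{4c_0B\sqrt{kr}}{2B\sqrt{k/r}}=2c_0r.$$

The last term of (9) vanishes if $\delta=0$. If $\delta>0$, the binomial generating function and $e^\varepsilon-1\le2\varepsilon$ give

$$\delta\,\mathbb E[ge^{g\varepsilon}]\le\delta\,\frac{e\gamma n}N\,e^{4c_0\Lambda}\le\frac{e\gamma n\sqrt\delta}N\le\frac{ec_0}N.$$

Now substitute into (8), using $a+1\le3\sqrt{k/r}$ and $a+1\le N$:

$$\mathbb E\langle\bar\zeta,y\rangle\le6\sqrt{2c_0}+4ec_0<1/8.$$

By (7), the expected excess loss is at least $\gamma/16$. ∎

### 6.2 Completing the Lower Bound

The statistical term is classical. We include a short proof.

**Lemma 14.** *For the loss $f(x;z)=-\langle z,x\rangle$ with $z\in\{-1,1\}^d$, every algorithm has expected excess loss $\gtrsim\min\{1,\sqrt{\log(ed)/n}\}$ for some $P$.*

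*Proof.* Let $a=\min\{1,\sqrt{\log(2d)/(2n)}\}$, and pick $v$ uniformly from $\{\pm e_i\}$. Let $P$ have independent coordinates and mean $av$. The excess loss is $a(1-\langle v,\hat x\rangle)$.

Relative to uniformly random data, the likelihood ratio of the sample has second moment $(1+a^2)^n\le\sqrt{2d}$. Also $\sum_v\langle v,\hat x\rangle_+^2\le1$. Cauchy–Schwarz gives

$$\mathbb E\langle v,\hat x\rangle\le\Big(\frac{(1+a^2)^n}{2d}\Big)^{1/2}\le2^{-1/4}.$$

The expected excess loss is therefore at least $(1-2^{-1/4})a$. ∎

*Proof of Theorem 2.* Let $k$ be the largest index in $[d]$ with $c(k)\le\omega(1/k)$, and take $k=1$ if there is none. There are three cases.

- If there is no such index, then $\Pi(\omega)\le\omega(1)+c(1)\le2c(1)$.
- If the largest such index is $d$, then $\Pi(\omega)\le c(d)$.
- Otherwise $\omega(1/(k+1))<c(k+1)$, so $\Pi(\omega)\le2c(k+1)\le4c(k)$.

In each case, the loss of Theorem 12 for this $k$ is $\omega$-smooth and forces excess loss $\gtrsim\min\{1,\Pi(\omega)\}$. The linear loss of Lemma 14 is also $\omega$-smooth. The larger of the two lower bounds is $\gtrsim R(\omega)$. ∎
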